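# SVM Classifiers on Smooth Boundaries: Linear Programming Beats Quadratic Programming

Claude

*Autonomous unpublished manuscript*

The linear programming support vector machine replaces the Hilbert norm of the classical quadratic programming machine by the sum of the expansion coefficients. Wu and Zhou analyzed it by reduction to the classical machine and asked whether better rates can be proved for it. We show that it learns faster, by a power of the sample size $m$. Consider a Matérn kernel of order $0<\xi\le d-1$ in dimension $d\ge3$, and two noiseless classes meeting along any smooth closed hypersurface. The misclassification error of the linear programming SVM is $m^{-(d-1+\xi)/(2d-2+\xi)+o(1)}$, with no parameter to tune. The hard margin quadratic programming SVM has the smaller exponent $(d-1+\xi)/(3d-3+\xi)$. If the input density jumps at some point of the hypersurface, no diverging choice of the trade-off parameter improves either exponent. For the Laplace kernel, error $\delta$ requires about $\delta^{-2+1/d}$ samples with linear programming and about $\delta^{-3+2/d}$ with quadratic programming.

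## 1 Introduction

Support vector machines (SVM's) come in two classical forms. The soft margin classifier of Cortes and Vapnik (1995) penalizes a Hilbert space norm and is computed by quadratic programming (QP). The linear programming (LP) SVM (Vapnik 1998; Bradley and Mangasarian 2000) uses the same kernel and the same loss, but penalizes the sum of the coefficients. It was proposed for its sparsity and ease of computation. We show that on a basic class of problems it is also much more accurate.

Let $X\subset\mathbb R^d$ be compact and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times\{1,-1\}$ with marginal $\rho_X$. The misclassification error and the empirical hinge error of a function $f$ are
$$\mathcal R(f)=\rho\{\operatorname{sgn}f(x)\ne y\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\big(1-y_if(x_i)\big)_+ .$$
Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put
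$$\mathcal H_{K,\mathbf z}=\Big\{h=\sum_{i=1}^m\alpha_iy_iK(\cdot,x_i):\ \alpha_i\ge0\Big\},\qquad \Omega(h)=\sum_{i=1}^m\alpha_i .$$
For a trade-off parameter $C>0$, the LP-SVM and the QP-SVM are
$$f_{\mathbf z,C}\in\mathop{\arg\min}_{f=f^*+b\,\in\,\mathcal H_{K,\mathbf z}+\mathbb R}\Big\{\mathcal E_{\mathbf z}(f)+\frac1C\,\Omega(f^*)\Big\},\tag{1.1}$$
$$\widetilde f_{\mathbf z,C}\in\mathop{\arg\min}_{f=f^*+b\,\in\,\mathcal H_K+\mathbb R}\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2\Big\}.\tag{1.2}$$
The value $C=\infty$ denotes the *hard margin* schemes, which minimize $\Omega(f^*)$ or $\|f^*\|_K$ subject to $\mathcal E_{\mathbf z}(f)=0$. Our statements hold for every choice of minimizer.

The first error analysis of (1.1) is due to Wu and Zhou (2005). It rests on their *stepping stone*
$$\Omega(\widetilde f^*_{\mathbf z,C})\le C\,\mathcal E_{\mathbf z}(\widetilde f_{\mathbf z,C})+\|\widetilde f^*_{\mathbf z,C}\|_K^2,\tag{1.3}$$
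which makes the QP solution a competitor in (1.1). Such an argument transfers guarantees from QP-SVM to LP-SVM. In their Remark 2.4, Wu and Zhou asked for other tools that would give LP-SVM better rates than QP-SVM.

Later work established upper bounds for related coefficient-based schemes (e.g. Shi et al. 2011; Huang et al. 2014). Advantages of $\ell^1$ methods are well known for sparse linear targets (Ng 2004) and for spatially inhomogeneous regression functions (Donoho and Johnstone 1998). We know of no earlier proof that (1.1) converges faster than (1.2) for a standard kernel and a fixed distribution.

There are three difficulties. First, each coefficient in $\mathcal H_{K,\mathbf z}$ must have the sign of its label, so even a smooth separating function need not have a cheap expansion. Second, covering numbers on $X$ involve the dimension $d$, whereas the true rate is governed by the dimension $d-1$ of the decision boundary. Third, comparing upper bounds is not enough: we need a lower bound for the QP-SVM itself, uniform in $C$. We address all three and obtain the exact exponent of each scheme.

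## 2 Main Results

Throughout, $d\ge3$, $n=d-1$, and $X$ is the closure of a bounded Lipschitz domain.

**Definition 2.1.** The kernel $K(x,x')=k(x-x')$ is a *Matérn kernel of order* $\xi$ if $k(0)=1$ and $\widehat k(w)$ is a multiple of $(\lambda_0^2+|w|^2)^{-r}$, where $\lambda_0>0$ and $r=(d+\xi)/2$. We assume that
$$K\text{ is a Matérn kernel of order }0<\xi\le n.\tag{H1}$$

The order $\xi=1$ gives the Laplace kernel $e^{-\lambda_0|x-x'|}$. The space $\mathcal H_K$ is the Sobolev space $H^r(\mathbb R^d)$, and $r>3/2$.

**Definition 2.2.** We say that $\rho$ has a *smooth boundary* if $\rho_X$ has a density lying between two positive constants on $X$, and
$$y=f_c(x):=\operatorname{sgn}\psi(x)\quad\text{almost surely}.\tag{H2}$$
Here $\psi\in C_c^\infty(\mathbb R^d)$, the set $\Gamma=\{x\in X:\psi(x)=0\}$ is nonempty and lies in the interior of $X$, and $\nabla\psi\neq0$ on $\Gamma$. Hypothesis (H2) refers to all these requirements.

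Such a distribution is weakly separable with separating exponent $1$ in the sense of Wu and Zhou (2005). Their Corollary 2.2, with the Sobolev covering exponent $d/r$, gives LP-SVM the rate $O(m^{-(d+\xi)/(7d+\xi)})$.

**Definition 2.3.** We say that $\rho$ is *unbalanced* if
$$\text{at some point of }\Gamma\text{ the density of }\rho_X\text{ has different limits from the two sides.}\tag{H3}$$

If the two class conditional densities are continuous up to $\Gamma$, then (H3) holds for all but at most one value of the class proportion.

Define
$$\beta_1=\frac{n+\xi}{2n+\xi},\qquad \beta_2=\frac{n+\xi}{3n+\xi}.$$
Our main result determines the learning rate of the LP-SVM.

**Theorem 1.** *Assume (H1) and (H2). There is a constant $C_0$, and for every $\epsilon>0$ a constant $\widetilde c$, such that the following hold with confidence $1-\widetilde c/\log m$.*

(i) *For all $C\in[m^{2\beta_1},\infty]$, we have $\mathcal R(f_{\mathbf z,C})\le m^{-\beta_1+\epsilon}$.*

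(ii) *For $C=\infty$, we have $\mathcal R(f_{\mathbf z,C})\ge m^{-\beta_1-\epsilon}$. Under (H3) this holds for all $C\in[C_0,\infty]$.*

The same proof supplies the baseline for the comparison. The exponent $\beta_2$ is due to Paccolat et al. (2021), who obtained it for the hard margin QP-SVM on flat and spherical interfaces by scaling arguments and simulations. For our purpose the essential assertion is the lower bound that is uniform in $C$.

**Theorem 2.** *Theorem 1 remains true when $f_{\mathbf z,C}$ is replaced by $\widetilde f_{\mathbf z,C}$, the threshold $m^{2\beta_1}$ by $m^{3\beta_2}$, and $\beta_1$ by $\beta_2$ in the error bounds.*

The two theorems together answer the question of Wu and Zhou.

**Corollary 2.1.** *Assume (H1) and (H2), and let $\epsilon>0$. With probability tending to one,*
$$\mathcal R(f_{\mathbf z,\infty})\le m^{-(\beta_1-\beta_2)+\epsilon}\,\mathcal R(\widetilde f_{\mathbf z,\infty}).$$
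*Under (H3), the last factor may be replaced by $\inf_{C_0\le C\le\infty}\mathcal R(\widetilde f_{\mathbf z,C})$.*

**Example.** Let $X$ be the unit ball. Let the two classes be equally likely, one uniform on $\{|x|<1/2\}$ and the other uniform on the rest of $X$. With the Laplace kernel, the hard margin LP-SVM has error $m^{-d/(2d-1)+o(1)}$. The QP-SVM has error $m^{-d/(3d-2)+o(1)}$, even if $C\ge C_0$ is chosen optimally with knowledge of $\rho$ and $\mathbf z$.

**Remark 2.1.** The exponents have a simple heuristic explanation. A function with slope $R$ across $\Gamma$ has margin one outside a band holding about $m/R$ sample points, spaced $\ell=(R/m)^{1/n}$ apart. Fitting one of these points costs $\ell^{-\xi}$ in either penalty. The slope costs $R^2$ in (1.2), but we shall prove that it costs only $R$ in (1.1). The balance $R^p=(m/R)\ell^{-\xi}$ gives the band width $1/R=m^{-\beta_p}$.

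**Remark 2.2.** We have $\beta_p=\gamma_p/(\gamma_p+n)$ with $\gamma_p=(n+\xi)/p$. This is the minimax exponent for estimating boundaries of smoothness $\gamma_p$ (Korostelev and Tsybakov 1993). In this sense LP-SVM exploits twice as many derivatives of the boundary as QP-SVM does with the same kernel.

**Remark 2.3.** The restriction $\xi\le n$ is used only in Lemma 5.4. For every $\xi>0$, our proofs give the upper bounds at $C=m^{(p+1)\beta_p}$ and, under (H3), the lower bounds for $C_0\le C\le m^{(p+1)\beta_p}$. We claim no lower bound for $C<C_0$, or for finite $C$ when (H3) fails.

We treat both schemes at once, with $p=1$ for (1.1) and $p=2$ for (1.2). Write $\|h\|_{(1)}=\Omega(h)$ and $\|h\|_{(2)}=\|h\|_K$, so that the penalty is $\|f^*\|_{(p)}^p/(pC)$. Since $k(0)=1$, we have $\|h\|_\infty\le\|h\|_K$ on $\mathcal H_K$ and $\|h\|_K\le\Omega(h)$ on $\mathcal H_{K,\mathbf z}$. The symbol $\lesssim$ hides constants independent of $m$, $C$ and $\mathbf z$, and $m$ is always taken large.

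## 3 Stepping Stone

The inequality (1.3) charges the squared Hilbert norm for the whole of a separating function. We need a version that charges it only for a remainder.

**Lemma 3.1.** *Suppose $h\in\mathcal H_{K,\mathbf z}$ and $e\in\mathcal H_K$ satisfy $y_i(h+e)(x_i)\ge1$ for all $i$. Then some $h'\in\mathcal H_{K,\mathbf z}$ satisfies $y_ih'(x_i)\ge1$ for all $i$, and*
$$\Omega(h')\le2\Omega(h)+\|e\|_K^2 .$$

*Proof.* Let $G=(y_iy_jK(x_i,x_j))_{i,j}$. The dual of the linear program $\min\{\sum\alpha_i:\alpha\ge0,\ G\alpha\ge\mathbf 1\}$ is $\max\{\sum v_i:v\ge0,\ Gv\le\mathbf 1\}$, which is feasible. For a feasible $v$, put $V=\sum v_i$ and $g=\sum v_iy_iK(\cdot,x_i)$. Then $\|g\|_K^2=v^TGv\le V$. If $\alpha$ is the coefficient vector of $h$, then
$$V\le\sum_iv_iy_i(h+e)(x_i)=\alpha^TGv+\langle g,e\rangle_K\le\Omega(h)+\tfrac12V+\tfrac12\|e\|_K^2 .$$
The conclusion follows by linear programming duality. □

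## 4 Separating Potentials

In this section we show that every smooth boundary is the zero set of a potential $K\mu:=k*\mu$ whose density $\mu$ has the sign of the labels.

The inverse $L$ of the operator $K$ is a multiple of $(\lambda_0^2-\Delta)^r$, and $\|v\|_K^2=\langle Lv,v\rangle$. The function $k$ is smooth away from the origin, it decays exponentially with all its derivatives, and $\nabla k\in L^1$.

Let $t$ be the signed distance to $\Gamma$, positive where $\psi>0$. We use coordinates $(\zeta,t)\in\Gamma\times(-t_0,t_0)$ on a tubular neighborhood $U$ whose closure lies in the interior of $X$. We may assume $\psi=t$ near $\Gamma$. Let $U_0=\{|t|<t_0/2\}$, and fix $\chi\in C_c^\infty(-t_0,t_0)$ with $0\le\chi\le1$ and $\chi(t)=1$ on $U_0$.

**Proposition 4.1.** *There is a bounded function $\mu$, vanishing outside $X$, such that*
$$f_c\mu\ge0\ \text{ on }X,\qquad f_c\mu\ge1\ \text{ on }U_0,\qquad f_c\,K\mu\ge|\psi|\ \text{ on }X .$$

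The proof needs two lemmas. Fix an integer $s>2r+d/2$.

**Lemma 4.1.** *For every $\varphi\in H^s(\Gamma)$ there is a function $\nu$, vanishing outside $U_0$, with $K\nu=\varphi$ on $\Gamma$ and $\|\nu\|_\infty\lesssim\|\varphi\|_{H^s(\Gamma)}$.*

*Proof.* For a distribution $g$ on $\Gamma$, let $Sg=K(g\delta_\Gamma)$. For smooth $g$ we have $\int_\Gamma g\varphi=\int Sg\cdot L(\chi\varphi)$, and $\|L(\chi\varphi)\|_\infty\lesssim\|\varphi\|_{H^s}$ by the Sobolev embedding. Since $k$ is smooth and rapidly decreasing away from the origin,
$$\|g\|_{H^{-s}}\lesssim\|Sg\|_{L^1(\mathbb R^d)}\lesssim\|Sg\|_{L^1(U_0)}+\|g\|_{H^{-s-1}}.$$

The last term can be dropped. Otherwise there are $g_j$ of norm one in $H^{-s}$ with $Sg_j\to0$ in $L^1(U_0)$. A subsequence converges in $H^{-s-1}$ to some $g$, which is nonzero by the displayed bound. We have $Sg=0$ on $U_0$, so $Sg$ is a Schwartz function. Then so is $g\delta_\Gamma=LSg$, which forces $g=0$, a contradiction.

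Hence $Sg|_{U_0}\mapsto\int_\Gamma g\varphi$ is a functional of norm $\lesssim\|\varphi\|_{H^s}$ on a subspace of $L^1(U_0)$. By the Hahn–Banach theorem it is represented by some $\nu\in L^\infty(U_0)$ with the same bound. The identity $\int\nu\,Sg=\int_\Gamma g\varphi$ for all smooth $g$ says that $K\nu=\varphi$ on $\Gamma$. □

Let $Z_j$ be the projection of the $j$th coordinate vector onto the tangent spaces of $\Gamma$. These fields span each tangent space, and $\sum_jZ_j^2$ is the Laplace–Beltrami operator $\Delta_\Gamma$. Let $Y_j=\chi(t)Z_j$, acting in the variable $\zeta$ and extended by zero outside $U$. For a word $I$, let $Y_I$ be the corresponding product. For $0<\vartheta\le1$, set
$$B=\Big(1-\vartheta\sum_jY_j^2\Big)^s,\qquad \|v\|_{\mathcal V}^2=\sum_{|I|\le s}\vartheta^{|I|}\|Y_Iv\|_K^2 .$$
Let $\mathcal V\subset\mathcal H_K$ be the completion of the Schwartz class in this norm.

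**Lemma 4.2.** *For small $\vartheta$, the form $\mathfrak b(u,v)=\langle BLu,v\rangle$ extends to a bounded bilinear form on $\mathcal V$ with $\mathfrak b(v,v)\ge\frac12\|v\|_{\mathcal V}^2$.*

*Proof.* Consider terms $\langle PY_Iu,Y_{I'}v\rangle$ with $P$ a pseudodifferential operator of order $2r$. Such a $P$ is bounded from $H^r$ to $H^{-r}$, and $[Y_j,P]$ again has order $2r$ (Hörmander 1985, Section 18.1). The adjoint of $Y_j$ is $-Y_j$ plus a smooth compactly supported function. Also, $[Y_i,Y_j]=\chi^2[Z_i,Z_j]$ is a combination of the $Y_l$ with such functions as coefficients.

Therefore commuting a field with $P$, exchanging two fields, or integrating by parts produces only error terms of the same kind with fewer fields. For $1\le j\le s$ these operations give
$$\Big\langle\Big(-\sum_iY_i^2\Big)^jLu,v\Big\rangle=\sum_{|I|=j}\langle Y_Iu,Y_Iv\rangle_K+\mathfrak r_j(u,v),$$
where $\mathfrak r_j$ is a finite sum of terms with at most $2j-1$ fields. By the same operations we can arrange $|I|\le j$ and $|I'|\le j-1$ in each of them. Thus $\vartheta^j|\mathfrak r_j(u,v)|\le c\sqrt\vartheta\,\|u\|_{\mathcal V}\|v\|_{\mathcal V}$ with $c$ independent of $\vartheta$. Expanding $B$ by the binomial theorem completes the proof. □

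Fix such a $\vartheta$. Near $\Gamma$, a function $v\in\mathcal V$ is of class $H^r$ in $t$ with values in $H^s(\Gamma)$. Since $r>3/2$ and $s>n/2$,
$$\|v\|_\infty+\|v|_\Gamma\|_{H^s(\Gamma)}+\sup_{|t|\le t_0/4}|\partial_tv|\lesssim\|v\|_{\mathcal V}.\tag{4.1}$$

*Proof of Proposition 4.1.* Consider the convex cones
$$\mathcal P=\{\mu\in C_c^\infty(\operatorname{int}X\setminus\Gamma):f_c\mu\ge0\},\qquad \mathcal C=\{v\in\mathcal V:\psi v\ge0\text{ on }X\}.$$
The operator $B^{-1}$ acts on each surface $t=\text{const}$ as $(1-\vartheta\chi(t)^2\Delta_\Gamma)^{-s}$, and as the identity outside $U$. It preserves smoothness, by the eigenfunction expansion, and positivity on each surface, by the maximum principle. So $B^{-1}\mathcal P\subset\mathcal P$.

We claim that $K\mathcal P-\mathcal C$ is dense in $\mathcal V$. If not, some nonzero continuous functional is nonnegative on $K\mathcal P$ and nonpositive on $\mathcal C$. By Lemma 4.2 and the Lax–Milgram theorem it equals $\mathfrak b(\cdot,g)$ for some $g\ne0$ in $\mathcal V$. For every $\mu\in\mathcal P$,
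$$\int\mu g=\mathfrak b(KB^{-1}\mu,g)\ge0 .$$
Hence $g\in\mathcal C$. This gives $\mathfrak b(g,g)\le0$, contrary to Lemma 4.2.

Let $\mu_0=2f_c\chi(t)$. It is an $L^2$ limit of functions $\mu'\in C_c^\infty(U)$ depending only on $t$. These are annihilated by the $Y_j$, so $Y_IK\mu'$ equals an iterated commutator of order $-2r$ applied to $\mu'$. Thus $\|K\mu'\|_{\mathcal V}\lesssim\|\mu'\|_{L^2}$, and $K\mu_0\in\mathcal V$.

Given $\eta>0$, the claim provides $\mu_1\in\mathcal P$ and $v\in\mathcal C$ such that
$$K(\mu_0+\mu_1)=2\psi+v+e,\qquad\|e\|_{\mathcal V}\le\eta .$$
By (4.1) and Lemma 4.1 there is a $\nu$, vanishing outside $U_0$, with $K\nu=-e$ on $\Gamma$ and $\|\nu\|_\infty\lesssim\eta$. The supremum and the Lipschitz constant of $K\nu$ are $\lesssim\eta$. Since $e+K\nu$ vanishes on $\Gamma$, (4.1) yields $|e+K\nu|\lesssim\eta|\psi|$ on $X$. For small $\eta$, the function $\mu=\mu_0+\mu_1+\nu$ has all the required properties. □

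## 5 Probability Inequalities

We now move the potential onto the sample and bound the size of the SVM solutions.

From here on, polynomials have degree at most a fixed integer $D>d+\xi$, and cubes are closed and parallel to the axes. We write $3Q$ for the concentric cube with three times the side of $Q$. Let $\operatorname{osc}(f,Q)$ be the distance in $C(Q)$ from $f$ to the polynomials.

**Lemma 5.1.** *Let $f=f^*+b$. Suppose that either $p=1$ and $f^*=K\tau$ for a signed measure $\tau$ of total variation at most $R$, or $p=2$ and $\|f^*\|_K\le R$. For every grid of cubes of side $\ell\le1$,*
$$\sum_Q\operatorname{osc}(f,3Q)^p\lesssim R^p\ell^\xi .\tag{5.1}$$
*The same holds for $f$ written in a fixed smooth chart, with the sum over the cubes for which $3Q$ lies in a fixed compact part of the chart. Moreover, for $\eta>0$, any $N$ cubes of the grid can be subdivided into $\lesssim N+(R/\eta)^p\ell^\xi$ cubes $Q'$ with $\operatorname{osc}(f,Q')\le\eta$.*

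*Proof.* The Bessel kernel $k$ lies in the Besov space $B^{d+\xi}_{1,\infty}$, and $H^r\subset B^r_{2,\infty}$. So in both cases $f^*$ has norm $\lesssim R$ in $B^\sigma_{p,\infty}$, where $\sigma=(d+\xi)/p>d/p$. For such $\sigma$, the $L^p(dx)$ norm of the uniform polynomial approximation error on $B(x,u)$ is at most a constant times $u^\sigma$ times the Besov norm (Triebel 1992, Section 3.5.1). This gives (5.1). Besov spaces are stable under smooth cutoffs and diffeomorphisms (Triebel 1992, Chapter 4), which gives the assertion about charts.

For the last assertion we follow Birman and Solomyak (1967) and split a cube dyadically whenever its oscillation exceeds $\eta$. By (5.1), $\lesssim(R/\eta)^p(2^{-j}\ell)^\xi$ cubes are split in generation $j$. Sum over $j\ge0$. □

Let $\mathcal S$ consist of the following sets: the sets $\{x\in Q\cap X:f_c(x)P(x)\le u\}$, with $Q$ a cube, $P$ a polynomial and $u\in\mathbb R$; the bands $\{x\in X:|\psi(x)|\le u\}$; and the coordinate rectangles of the chart fixed in Section 7. This class has finite VC dimension. Let $\rho_{\mathbf z}$ be the empirical measure of the $x_i$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1) give the following.

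**Lemma 5.2.** *There is a constant $c$ such that, with confidence $1-1/m$,*
$$|\rho_{\mathbf z}(S)-\rho_X(S)|\le\eta\,\rho_X(S)+\frac{c\log m}{\eta\,m},\qquad\forall S\in\mathcal S,\ 0<\eta\le1.\tag{5.2}$$

In particular, a set in $\mathcal S$ without sample points has volume $\lesssim(\log m)/m$. The next proof uses duality as in the construction of positive quadrature rules (Mhaskar et al. 2001).

**Lemma 5.3.** *Suppose (5.2) holds. Let $\mu'$ be bounded, vanish outside $X$, and satisfy $f_c\mu'\ge0$. Then there is an $h\in\mathcal H_{K,\mathbf z}$ with*
$$\Omega(h)\le\|\mu'\|_{L^1},\qquad\|h-K\mu'\|_{C(X)}\lesssim\|\mu'\|_\infty\frac{\log m}m .$$

*Proof.* By the Hahn–Banach theorem, the distance in $C(X)$ from $K\mu'$ to the compact convex set $\{h\in\mathcal H_{K,\mathbf z}:\Omega(h)\le\|\mu'\|_{L^1}\}$ equals
$$\sup_g\int_X(f_cg-g_0)\,|\mu'|,\qquad g_0=\max\{0,\max_iy_ig(x_i)\}.$$
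Here $g=K\tau$, and $\tau$ ranges over the signed measures on $X$ of total variation at most one. Note that $|g|\le1$.

For $0<u\le1$, Lemma 5.1 with $\ell=u^{1/(d+\xi)}$ covers $X$ by $\lesssim u^{-d/(d+\xi)}$ cubes, on each of which $g$ is within $u/3$ of a polynomial $P$. In such a cube, $\{f_cg>g_0+u\}$ is contained in $\{f_cP\ge g_0+u/2\}$, which has no sample point. Therefore
$$\int_X(f_cg-g_0)_+\lesssim\frac{\log m}m\int_0^1u^{-d/(d+\xi)}\,du\lesssim\frac{\log m}m .\qquad\square$$

Sample points very close to $\Gamma$ are fitted one at a time.

**Lemma 5.4.** *Let $R=m^{\beta_p}$. With confidence $1-O(1/\log m)$ there is an $e\in\mathcal H_K$ such that $|e|\le1$, $\|e\|_K^2\le R^p(\log m)^2$, and $e(x_i)=y_i$ whenever $|\psi(x_i)|\le4/R$.*

*Proof.* Let $I=\{i:|\psi(x_i)|\le4/R\}$ and $\ell=(R/m)^{1/n}$, so that $\ell^{-n-\xi}=R^p$. For $i\in I$, let $\delta_i$ be the minimum of $\ell$ and the distances $|x_i-x_j|$ with $j\in I\setminus\{i\}$. Fix a smooth $\phi$ supported in the open ball of radius $1/2$, with $0\le\phi\le\phi(0)=1$. The functions $\phi_i=\phi((\cdot-x_i)/\delta_i)$ have disjoint supports. Hence
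$$\Big\|\sum_ic_i\phi_i\Big\|_{H^j}^2\lesssim\sum_ic_i^2\delta_i^{d-2j}$$
for integers $j\ge0$, and by interpolation for $j=r$. So $e=\sum_{i\in I}y_i\phi_i$ has the required values, and $\|e\|_K^2\lesssim\sum_{i\in I}\delta_i^{-\xi}$.

A ball of radius $u<\ell$ meets the band $\{|\psi|\le4/R\}$ in a set of volume $\lesssim u^n/R$. Thus $\operatorname{Prob}\{\delta_i\le u\mid x_i\}\lesssim(u/\ell)^n$. Since $\xi\le n$,
$$\mathbf E\sum_{i\in I}\delta_i^{-\xi}\,\mathbf 1\{\delta_i\ge1/m\}\lesssim\frac mR\,\ell^{-\xi}\log m=R^p\log m .$$
The probability that some two sample points are within $1/m$ of each other is $O(m^{2-d})$. Markov's inequality finishes the proof. □

Set
$$R_m=m^{\beta_p}(\log m)^2,\qquad R(C)=\min\{C^{1/(p+1)},R_m\}.$$
In the rest of the paper we work on the event where (5.2) and the conclusion of Lemma 5.4 hold.

**Proposition 5.1.** *For all $C\in[1,\infty]$, every solution $f$ of scheme $p$ satisfies*
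$$\|f^*\|_{(p)}\lesssim R(C),\qquad\mathcal E_{\mathbf z}(f)\lesssim1/R(C).$$

*Proof.* For $1\le R\le R_m$, apply Lemma 5.3 to $R\mu$, with $\mu$ from Proposition 4.1. We obtain $h_R\in\mathcal H_{K,\mathbf z}$ such that
$$\Omega(h_R)\lesssim R,\qquad y_ih_R(x_i)\ge R|\psi(x_i)|-1 .$$
By (5.2), $\mathcal E_{\mathbf z}(h_R)\le2\rho_{\mathbf z}\{|\psi|\le2/R\}\lesssim1/R$.

If $C\le R_m^{p+1}$, take $R=R(C)$. The objective at $h_R$ is $\lesssim1/R+R^p/C=2/R$, and both bounds follow.

If $C>R_m^{p+1}$, take $R=m^{\beta_p}$ and $e$ from Lemma 5.4. Then $y_i(h_R+2e)(x_i)\ge1$ for all $i$. For $p=2$ we use $h_R+2e$ as a competitor. For $p=1$ we use the function obtained from it by Lemma 3.1. In each case the competitor has zero empirical error and $\|\cdot\|_{(p)}\lesssim R_m$. Hence $\|f^*\|_{(p)}\lesssim R_m$ and $\mathcal E_{\mathbf z}(f)\lesssim R_m^p/C\le1/R_m$. □

## 6 Error Localization

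A function satisfying the bounds of Proposition 5.1 might still take the wrong sign in thin regions between sample points, far from $\Gamma$. We show that these regions meet scarcely more small cubes than $\Gamma$ does. The first step is a covering estimate in the spirit of Yomdin's quantitative Sard theorem.

**Lemma 6.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ be a polynomial map, $Q$ a cube of side $\ell$, $\lambda>0$, $0<u\le\ell$, and $0\le i\le d$. Consider the points $x\in Q$ at which $|G(x)|\le\lambda u$ and $G'(x)$ has at least $i$ singular values $\ge\lambda$. They can be covered by $c(\ell/u)^{d-i}$ balls of radius $u$, where $c$ depends only on $d$ and $D$.*

*Proof.* For a set $I$ of $d-i$ coordinates, let $\Phi_I(x)=(G(x)/\lambda,\,x_I)$. At a point under consideration, $|G'(x)v|\ge\lambda|\Pi v|$ for some orthogonal projection $\Pi$ of rank $i$. By the Cauchy–Binet formula, an orthonormal basis of its range can be completed by $d-i$ coordinate vectors to a matrix whose determinant has absolute value at least $\binom di^{-1/2}$. So for some $I$,
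$$|\Phi_I'(x)v|\ge c_d|v|,\qquad\forall v\in\mathbb R^d.\tag{6.1}$$

Fix $I$ and cover the range of $x_I$ by $\lesssim(\ell/u)^{d-i}$ cubes $W$ of side $u$. The set of $x\in Q$ satisfying $x_I\in W$, $|G(x)|\le\lambda u$ and (6.1) is semialgebraic of bounded complexity. Such a set has a bounded number of components, and any two points of a component are joined within it by a semialgebraic arc of bounded complexity (Yomdin and Comte 2004, Chapter 4).

Along this arc, each coordinate of $\Phi_I$ has a bounded number of monotone pieces and stays in an interval of length $2u$. The image of the arc therefore has length $\lesssim u$, counted with multiplicity. By (6.1), so does the arc. Each component thus has diameter $\lesssim u$. □

**Proposition 6.1.** *Let $\epsilon>0$. For large $m$, every $f=f^*+b$ with $\|f^*\|_{(p)}\lesssim R_m$ and $\mathcal E_{\mathbf z}(f)\lesssim m^{-\beta_p}$ satisfies $\mathcal R(f)\le m^{-\beta_p+\epsilon}$.*

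*Proof.* Write $\lessapprox$ for an inequality up to a constant and a power of $\log m$. Let $\gamma=(n+\xi)/p$ and $\omega=\gamma-1>0$. Each class contains a fixed fraction of the sample, so the hypotheses imply $|b|\lesssim R_m$ and hence $\|f\|_\infty\lesssim R_m$.

Fix a positive integer $J$, and put $\Lambda=\lceil m^{1/(J(\gamma+n))}\rceil$ and $T=\Lambda^J$. Then $m\asymp T^{\gamma+n}$ and $m^{\beta_p}\asymp T^\gamma$. Throughout this proof we dilate space by the factor $T$.

For $0\le j\le J$, let $\mathcal Q_j$ be nested grids of side $\Lambda^j$. Let $P_Q$ be a best polynomial approximation to $f$ on $3Q$. By (5.1),
$$\sum_{Q\in\mathcal Q_j}\operatorname{osc}(f,3Q)^p\lessapprox T^n\Lambda^{j\xi}.$$
Call $Q\in\mathcal Q_j$ *rough* if $\operatorname{osc}(f,3Q)>\Lambda^{j(\gamma+1)}/16$. Since $p(\gamma+1)\ge d+\xi$, there are $\lessapprox T^n\Lambda^{-jd}$ rough cubes in $\mathcal Q_j$.

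Call a unit cube $Q\in\mathcal Q_0$ *exceptional* if it lies in a rough cube, or $3Q$ meets $\Gamma\cup\partial X$, or $3Q$ contains a sample point with $y_if(x_i)<1/2$. There are $\lessapprox T^n$ exceptional cubes. Call $Q\in\mathcal Q_0$ *bad* if $f_cf\le0$ somewhere in $Q\cap X$. We shall prove
$$\#\{\text{bad cubes}\}\lessapprox T^n\Lambda^{d(1+3/\omega)}.\tag{6.2}$$

*Step 1. Reduction to terminal cubes.* The *depth* of a bad cube is $a(Q)=1-\inf_{Q\cap X}f_cf$, so $1\le a(Q)\lesssim R_m$. Starting from a bad cube, move to an adjacent bad cube of more than twice the depth for as long as this is possible and the current cube is not exceptional. The walk has $O(\log m)$ steps. If it ends at a nonexceptional cube, call that cube *terminal*. Each endpoint is reached from $\lesssim(\log m)^d$ starting cubes, so it suffices to count terminal cubes.

*Step 2. A point with small gradient and large Hessian.* Let $Q$ be terminal, with depth $a$. Then $3Q\subset X$, the label $f_c$ is constant on $3Q$, and $f_cf\ge1-2a$ there. The polynomial $P=f_cP_Q/a$ satisfies $P\ge-2$ on $3Q$, and $aP(x_0)\le17/16-a$ at some $x_0\in Q$. The set $S=\{x\in3Q:aP(x)\le3/8\}$ contains no sample point. Its dilated volume is therefore
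$$|S|\lesssim T^d(\log m)/m\lessapprox T^{-\omega}.$$

We use the touching argument of Alexandrov, Bakelman and Pucci (see Caffarelli and Cabré 1995). For $|w-x_0|\le1/10$, minimize $P(x)+20|x-w|^2$ over the ball $|x-x_0|\le1$. The minimum is at most $P(x_0)+1/5$, while the boundary values exceed $14$. So a minimizer $x$ is interior. It satisfies $aP(x)\le17/16-4a/5<3/8$, and hence
$$x\in S,\qquad w=x+\nabla P(x)/40,\qquad|\nabla P(x)|\le44 .$$
Thus the image of $\{x\in S:|\nabla P(x)|\le44\}$ under $x\mapsto x+\nabla P(x)/40$ contains a ball of radius $1/10$. By the area formula there is an $x_Q\in3Q$ such that
$$|\nabla P(x_Q)|\le44,\qquad T^\omega\lessapprox\prod_{i=1}^d\max\{1,\sigma_i\},\tag{6.3}$$
where $\sigma_1,\dots,\sigma_d$ are the singular values of $\nabla^2P(x_Q)$.

*Step 3. Counting across scales.* Let $Q=Q_0\subset\dots\subset Q_J$ with $Q_j\in\mathcal Q_j$. None of these cubes is rough, so $|P_{Q_j}-P_{Q_{j-1}}|\le\Lambda^{j(\gamma+1)}$ on $3Q_{j-1}$. Markov's inequality for polynomials, summed over the levels, gives
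$$|\nabla(P_{Q_j}-P_Q)(x_Q)|\lesssim\Lambda^{j\gamma+1},\qquad|\nabla^2(P_{Q_j}-P_Q)(x_Q)|\lesssim\Lambda^{j\omega+2}.\tag{6.4}$$
On $3Q_J$ we have $|P_{Q_J}-b|\lesssim T^{\gamma+1}$, so $|\nabla^2P_{Q_J}|\lesssim T^\omega$. Hence all $\sigma_i\le\Lambda^{J\omega+3}$ for large $m$.

For $1\le j\le J$, let $i_j$ be the number of $\sigma_i$ that are at least $\Lambda^{j\omega+3}$. Then
$$\sum_{j=1}^Ji_j\ge\sum_{i=1}^d\Big(\frac{\log_\Lambda\max\{1,\sigma_i\}-3}\omega-1\Big),$$
and (6.3) yields
$$\Lambda^{-\sum_ji_j}\lessapprox T^{-1}\Lambda^{d(1+3/\omega)}.\tag{6.5}$$

Sort the terminal cubes into $O(\log m)$ groups according to $(i_1,\dots,i_J)$ and $\bar a=2^{\lfloor\log_2a\rfloor}$. Fix a group and a cube $Q'\in\mathcal Q_j$ with $j\ge1$. Apply Lemma 6.1 on $3Q'$ with
$$G=\nabla P_{Q'}/\bar a,\qquad\lambda=\Lambda^{j\omega+3}/2,\qquad u=\Lambda^{j-1},\qquad i=i_j .$$
By (6.3) and (6.4), its conditions hold at $x_Q$ for every $Q\subset Q'$ in the group. These cubes $Q$ therefore lie in $\lesssim\Lambda^{d-i_j}$ cubes of $\mathcal Q_{j-1}$. Only $O(1)$ cubes of $\mathcal Q_J$ meet $X$, so the group has $\lesssim T^d\Lambda^{-\sum_ji_j}$ members. With (6.5), this proves (6.2).

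*Step 4. The error.* By Lemma 5.1, the bad cubes can be subdivided into $\lessapprox T^n\Lambda^{d(1+3/\omega)}$ cubes, on each of which $f$ is within $1/4$ of a polynomial $P$. In each of them,
$$\{f_cf\le0\}\subset\{f_cP\le1/4\}\subset\{f_cf\le1/2\}.$$
Applying (5.2) to the middle sets and summing, we obtain
$$\mathcal R(f)\lessapprox\mathcal E_{\mathbf z}(f)+\frac{T^n}m\Lambda^{d(1+3/\omega)}\lesssim m^{-\beta_p}\Lambda^{d(1+3/\omega)}.$$
It remains to choose $J$ large in terms of $\epsilon$. □

## 7 Rate Analysis

The upper bounds will follow at once from Propositions 5.1 and 6.1. For the lower bounds, we show that optimality balances the two classes inside the margin, whereas a very accurate function cannot balance them.

Parametrize a small piece of $\Gamma$ by $\zeta\in[-2,2]^n$, and let $q(\zeta,t)$ be the density of $\rho_X$ in the chart $(\zeta,t)$. There are positive constants $q_1,q_2$ such that, for small $|t|$, we have $q\ge q_1$ when $t>0$ and $q\le q_2$ when $t<0$. Under (H3) we can arrange $q_1>q_2$: center a small enough piece at the point given there, and exchange the labels if necessary.

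Fix a nonzero $\varphi\in C_c^\infty((-1,1)^n)$ with $0\le\varphi\le1$, regarded as a function on $\Gamma$. Let $(\zeta_i,t_i)$ be the coordinates of a sample point in $U$. For $A\ge1$ and large $R$, put
$$N_+=\sum_{0<t_i\le A/R,\ f(x_i)<1}\varphi(\zeta_i),\qquad N_-=\sum_{-A/R\le t_i<0,\ f(x_i)\ge-1}\varphi(\zeta_i).$$

**Lemma 7.1.** *There is a constant $c_1$, independent of $A$, with the following property. If $R=R(C)$ and $m$ are large in terms of $A$, then every solution $f$ of scheme $p$ satisfies $N_+-N_-\le c_1m/(AR)$.*

*Proof.* For $C=\infty$ we have $N_+=0$, so let $C<\infty$. Implied constants in this proof do not depend on $A$.

Lemma 4.1 gives a $\nu$ with $K\nu=\varphi$ on $\Gamma$, and so $|K\nu-\chi\varphi|\lesssim|\psi|$ on $X$. Let $\mu'=\nu+(3R/A)\mu$, with $\mu$ from Proposition 4.1. When $R/A$ is large,
$$f_c\mu'\ge0,\qquad\|\mu'\|_\infty\lesssim R/A,\qquad f_cK\mu'\ge f_c\chi\varphi+(2R/A)|\psi| .$$
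Lemma 5.3 gives an $h\in\mathcal H_{K,\mathbf z}$ with $\Omega(h)\lesssim R/A$ that is uniformly within $\eta_m=O(R_m\log m/m)$ of $K\mu'$. Thus $y_ih(x_i)\ge0$ when $|\psi(x_i)|>A/R$. At the $\lesssim Am/R$ remaining sample points, $y_ih(x_i)\ge y_i\varphi(\zeta_i)-\eta_m$.

The function $f+\theta h$ is admissible for $\theta\ge0$. At $\theta=0$, the right derivative of $m\mathcal E_{\mathbf z}(f+\theta h)$ is at most
$$-N_++N_-+O(\eta_mAm/R).$$
That of $m$ times the penalty is $\lesssim mR^{p-1}(R/A)/C\le m/(AR)$, by Proposition 5.1. The two derivatives have a nonnegative sum, and $\eta_m\le A^{-2}$ for large $m$. □

**Lemma 7.2.** *For every $c_0$ there is a $c_2>0$ with the following property. Let $A\ge1$, let $\epsilon>0$ be small, and let $R\le R_m$ and $m$ be large in terms of $A$ and $\epsilon$. If*
$$\|f^*\|_{(p)}\le c_0R\qquad\text{and}\qquad\mathcal R(f)\le R^{-1-3\epsilon},$$
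*then $N_+\ge c_2m/R$. Under (H3), also $N_+-N_-\ge c_2m/R$.*

*Proof.* Here implied constants may depend on $A$, and $o(\cdot)$ refers to $R,m\to\infty$. Write $F(\zeta,t)$ for $f$ in the chart. Fix $0<\kappa<\min\{1,r-3/2\}$, and let
$$a(\zeta)=\partial_tF(\zeta,0)/R,\qquad M(\zeta)=\|\partial_tF(\zeta,\cdot)\|_{C^\kappa}/R .$$
We have $\|f^*\|_K\le c_0R$ for both values of $p$. The trace theorem and the Sobolev embedding in $t$ give
$$\|a\|_{H^\kappa}+\|M\|_{L^2}\le c_3\quad\text{on }[-1,1]^n,\tag{7.1}$$
with $c_3$ independent of $A$ and $\epsilon$.

*Step 1. Linearization on most normal lines.* Partition $[-1,1]^n$ into equal cubes $V$ of side $\asymp R^{-\epsilon/\kappa}$, and let $a_V$ be the mean of $a$ on $V$. The fractional Poincaré inequality gives $\sum_V\int_V|a-a_V|^2\lesssim R^{-2\epsilon}$. Discard those $\zeta\in V$ for which
$$M(\zeta)>R^\epsilon,\quad\text{or}\quad|a(\zeta)-a_V|>R^{-\epsilon/2},\quad\text{or}\quad|F(\zeta,0)|>R^{-\epsilon/2}.$$
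The first two conditions remove a set of measure $\lesssim R^{-\epsilon}$. If the third holds and the first fails, then $F(\zeta,\cdot)$ keeps one sign for $|t|<R^{-1-3\epsilon/2}$, so half of this interval is misclassified. By the bound on $\mathcal R(f)$, these $\zeta$ also have measure $\lesssim R^{-\epsilon}$. For every remaining $\zeta\in V$ and $|t|\le A/R$,
$$|F(\zeta,t)-a_VRt|\le(1+A)R^{-\epsilon/2}+A^{1+\kappa}R^{\epsilon-\kappa}=o(1).\tag{7.2}$$

*Step 2. Linearization at most sample points.* Subdivide the cubes $V$ into equal cubes $W$ of side $\ell\asymp R^{-(p+\epsilon)/(n+\xi)}$. For small $\epsilon$ we have $\epsilon/\kappa<(p+\epsilon)/(n+\xi)<1$, so this is possible and $A/R\le\ell$.

Fix a small $\eta'>0$. Call a box $W\times[-A/R,A/R]$ *good* if less than half of $W$ was discarded and $F$ is within $\eta'$ of a polynomial $P$ on the box. By Step 1 and Lemma 5.1, the number of other boxes is
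$$\lesssim R^{-\epsilon}\ell^{-n}+R^p\ell^\xi\lesssim R^{-\epsilon}\ell^{-n}.$$
By (5.2), the number of sample points in those boxes is
$$\lesssim R^{-\epsilon}\ell^{-n}\Big(\frac{m\ell^n}R+\log m\Big)\asymp\frac mR\Big(R^{-\epsilon}+\frac{\log m}m\,R^{1/\beta_p-\epsilon\xi/(n+\xi)}\Big)=o\Big(\frac mR\Big),$$
where we used $R\le R_m$.

On a good box, (7.2) shows that the polynomial $P-a_VRt$ is bounded by $2\eta'$ on half of the box. The Remez inequality (Brudnyi and Ganzburg 1973) then bounds it on the whole box by $c(d,D)\eta'$. Hence, given $0<\eta<1$, we can choose $\eta'$ so that
$$|F(\zeta,t)-a_VRt|<\eta\quad\text{on every good box over }V.$$

*Step 3. Counting.* Let $\tau_V=A$ if $a_V\le1/A$, and $\tau_V=1/a_V$ otherwise. In a good box over $V$, we have $F<1$ when $0<Rt\le(1-\eta)\tau_V$, and $F<-1$ when $Rt<-(1+\eta)\tau_V$.

Apply (5.2) to the rectangles $V\times(0,(1-\eta)\tau_V/R]$ and $V\times[-(1+\eta)\tau_V/R,0)$. The additive errors in the counts total $\lesssim R^{n\epsilon/\kappa}\log m=o(m/R)$, and $\varphi$ varies by $o(1)$ on each $V$. With $\Sigma=\sum_V\tau_V\int_V\varphi$, we find
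$$\frac RmN_+\ge(1-\eta)^2q_1\Sigma-o(1),\qquad\frac RmN_-\le(1+\eta)^2q_2\Sigma+o(1).$$

Now $\tau_V\ge\min\{1,1/|a_V|\}$, and $\sum_V|V|a_V^2\le c_3^2$ by (7.1). Chebyshev's inequality bounds $\Sigma$ below by a positive constant depending only on $c_3$ and $\varphi$. This proves the first assertion. For the second, choose $\eta$ with $(1-\eta)^2q_1>(1+\eta)^2q_2$. □

*Proof of Theorems 1 and 2.* The event on which we have worked has probability $1-O(1/\log m)$. Small values of $m$ are covered by enlarging $\widetilde c$.

If $C\ge m^{(p+1)\beta_p}$, then $m^{\beta_p}\le R(C)\le R_m$. Propositions 5.1 and 6.1 give part (i).

For part (ii), take $c_0$ from Proposition 5.1 and fix $A>\max\{1,c_1/c_2\}$. If $C=\infty$, then $N_+=0$, so the first conclusion of Lemma 7.2 fails. Under (H3), Lemma 7.1 shows that its second conclusion fails whenever $R(C)$ is large. In either case, for each small $\epsilon$ there is an $R_0(\epsilon)$ such that, for large $m$, every solution with $R(C)\ge R_0(\epsilon)$ satisfies
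$$\mathcal R(f)>R(C)^{-1-3\epsilon}\ge R_m^{-1-3\epsilon}.\tag{7.3}$$

Finally, fix one admissible $\epsilon_0$ and set $C_0=R_0(\epsilon_0)^{p+1}$. If $C\ge C_0$ but $R(C)<R_0(\epsilon)$, then (7.3) with $\epsilon_0$ bounds $\mathcal R(f)$ below by a positive constant. So, under (H3), $\mathcal R(f)\ge R_m^{-1-3\epsilon}$ for all $C\ge C_0$ once $m$ is large. Since $\epsilon$ is arbitrarily small, part (ii) follows. □
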